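# Short-sighted planning in sublinear memory

Claude

*Autonomous unpublished manuscript*

**Keywords:** Probabilistic planning; Stochastic Shortest Path Problems; Short-sighted planning; Time–memory trade-offs

## Abstract

Planners for Stochastic Shortest Path Problems (SSPs) store a value or an action for every state that they handle. We show that depth-$t$ short-sighted SSPs can stand in for all but roughly a $1/t$ fraction of this table, whatever the transition graph. We consider SSPs with $n$ states, a read-only model, costs of at least 1 and a penalty $D$ for giving up, and we allow an additive error $\epsilon$. A deterministic planner solves every such SSP with $\tilde O(n/t+t)$ bits in time $2^{\tilde O(t)}$. Here $\tilde O$ hides factors that are polynomial in the word length and in the logarithms of $n$, the branching and $D/\epsilon$. For a single initial state, polynomial time and $o(n)$ bits suffice if the branching and word length are polylogarithmic and $D/\epsilon\le 2^{(\log n)^{0.4}}$. If an optimal closed policy is known to have at most $r$ states, $\tilde O(\sqrt r)$ bits suffice.

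We prove matching lower bounds in two models. A planner that sees only depth-$t$ short-sighted SSPs while acting needs a table of $\Omega(n/t)$ bits. For planners that derive upper bounds by Bellman backups, on SSPs with polylogarithmic branching and polynomial $D/\epsilon$, the worst-case memory needed is $\tilde\Theta(\sqrt n)$ values. Above that threshold, the best number of backups with $M\le n$ values is $2^{\tilde\Theta(n/M)}$, up to polynomial factors.

## 1. Introduction

Stochastic Shortest Path Problems (SSPs) [4] are the standard model of goal-directed planning under uncertainty. Their solutions can be as large as their state spaces. Heuristic search [5,12] avoids irrelevant states, but it keeps an entry for each relevant one. Replanners keep less, and usually lose any guarantee on cost.

Trevizan and Veloso [23] proposed a way between these extremes. Their planner SSiPP repeatedly solves the *depth-$t$ short-sighted SSP*, which contains the states within $t$ actions of the current one, loops included. The parameter $t$ controls how often SSiPP replans. It does not give a smaller memory bound, because SSiPP converges by accumulating the same kind of value table as other heuristic search planners. This leaves a basic question open. Can short-sighted planning take the place of the table, and at what rate?

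In this article, we show that it can, and we determine the rate. The idea is to store values only at a sparse set of *checkpoints*. A trajectory that leaves a depth-$t$ short-sighted SSP has passed through at least $t$ distinct states. An optimal trajectory will therefore almost certainly meet a random set of density about $1/t$ before it leaves. This argument needs the state space to be truncated rather than the horizon, since a trajectory can spend $t$ steps inside one small loop.

Other policies can avoid the checkpoints. We make this useless to them by charging the full penalty at the rest of the boundary, where SSiPP would use an admissible heuristic.

Our results are as follows. They hold under the assumptions of Section 2.1, and $\tilde O$ has the meaning given in the abstract.

- **A time–memory trade-off for arbitrary transition graphs.** For $64\le t\le n$, an SSP can be solved to additive error $\epsilon$ with $\tilde O(n/t+t)$ bits in time $2^{\tilde O(t)}$ (Theorem 7). The bound covers both planning and acting.
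- **Less than one bit per state in polynomial time.** This holds for a single initial state, when the branching and word length are polylogarithmic and $D/\epsilon\le2^{(\log n)^{0.4}}$ (Corollary 5).
- **Less memory than the solution occupies.** Given $r$, a planner with $\tilde O(\sqrt r)$ bits comes within $\epsilon$ of every closed proper policy with $r$ states (Theorem 9).
- **Optimality in two models.** The table size $n/t$ is necessary for any planner with a depth-$t$ view (Theorem 10). Among planners that compute upper bounds by Bellman backups, the entire trade-off is optimal up to polylogarithmic factors, in the memory and in the exponent of the time (Proposition 11 and Theorem 12).

Section 2 gives the background and related work. Section 3 introduces checkpoints and their main property, and Section 4 presents the planner and two variants. Section 5 proves the lower bounds, and Section 6 concludes.

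## 2. Background and related work

### 2.1. Stochastic shortest path problems

An SSP $\mathbb S=\langle \mathsf S,s_0,\mathsf G,\mathsf A,P,C\rangle$ has a set $\mathsf S$ of $n$ states, an initial state $s_0\notin\mathsf G$, goals $\mathsf G$, actions $\mathsf A(s)$, transition probabilities $P(s'|s,a)$ and costs $C(s,a,s')$.

A policy $\pi$ is *closed and proper from $s$* if it is defined at every nongoal state that it can reach from $s$, and it reaches a goal with probability one. Its expected cost is $V^\pi(s)$, and the least such cost is $V^*(s)$. Strategies that depend on the history cannot improve on $V^*$ [4].

**Assumption 1.** Every cost is at least 1. Every nongoal state has an action *quit* that leads to a goal at cost $D$, where $D$ is a positive integer.

The first condition is a choice of units. The second is the finite-penalty treatment of dead ends [17]. It implies that $V^*\le D$ and that some policy is optimal and proper from every state. If an SSP without *quit* has finite optimal values, adding *quit* with $D>\max_sV^*(s)$ does not change them. Since costs are at least 1, the expected number of actions of $\pi$ is at most $V^\pi$.

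The *branching* $b$ is the largest number of action–outcome pairs at one state.

**Assumption 2.** States are named $0,\dots,n-1$, and all costs and probabilities are multiples of $1/q$ for one integer $q$. There is a *word length* $w$ such that $n$, $b$, $q$, $D$ and each cost fit in $O(w)$ bits. The model is read-only. Testing for a goal, or retrieving one action–outcome pair with its probability and cost, takes $\mathrm{poly}(w)$ time and $O(w)$ bits.

This covers explicit models and factored models whose outcomes can be listed. Both assumptions are in force throughout.

Fix $\epsilon\in(0,1]$ and a set $\mathsf S_0$ of start states, which is either $\{s_0\}$ or $\mathsf S\setminus\mathsf G$. A planner *solves* $\mathbb S$ if, for each $s\in\mathsf S_0$, it can output a number in $[V^*(s),V^*(s)+\epsilon]$ and act from $s$ with expected cost at most that number. Memory bounds count everything that the planner stores. Time bounds apply to planning and to the choice of each action. Put

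$$\Lambda=\left\lceil\log_2\frac{2|\mathsf S_0|D^2}{\epsilon}\right\rceil,\qquad \eta=2^{-\Lambda},\qquad \Gamma=\{0,\eta,2\eta,\dots,D\}.$$

Then $|\Gamma|\le2^{2\Lambda}$. We write $\lceil\cdot\rceil_\Gamma$ for rounding up to a multiple of $\eta$.

As in [23], $\delta(s,s')$ is the least number of actions with which $s'$ can be reached from $s$ with positive probability. The $(s,t)$-short-sighted SSP consists of the states with $\delta(s,s')\le t$, and those at distance exactly $t$ are made into artificial goals. We let $\beta_t$ be the largest number of states in any of these problems.

### 2.2. Related work

Dynamic programming and linear programming methods for general MDPs keep at least one number per state; see [11] for recent running times. External-memory value iteration [7] moves this table to disk without shrinking it. Sparse sampling [16] needs no table, but its time is exponential in the horizon and its memory grows with the horizon.

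Storing values at selected states is an old idea when the problem has layers or regions. It underlies sparse-memory graph search [26] and planning with macro-actions between region boundaries [13]. The $h$-RTDP algorithm [8] solves finite-horizon MDPs while storing values at every $h$-th time step only. A general SSP has neither time layers nor small boundaries.

For directed reachability, Barnes et al. [2] achieve polynomial time and space $n/2^{\Theta(\sqrt{\log n})}$ by storing a subset of the breadth-first layers. This is a larger saving than ours in polynomial time, but their method joins single paths, whereas a policy must handle every outcome. We know of no earlier polynomial-time planner with $o(n)$ bits for the class of Corollary 5.

Exact evaluation of an acyclic computation is modeled by pebbling. It can require $\Omega(n/\log n)$ stored values [21], and saving a factor $j$ can cost time doubly exponential in $j$ [19]. Our results show that approximate planning behaves very differently.

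General simulations reach square-root space by other means. Williams [25] evaluates circuits in space close to the square root of their size, which covers acyclic SSPs of bounded branching. Linear programs can be solved in parallel depth $\tilde O(\sqrt n)$ [18], and depth bounds space [6]. We therefore do not claim the bare figure of $\tilde O(\sqrt n)$ bits as new. Those simulations take time exponential in their space, and we know of no way to obtain from them the intermediate trade-off or the bound in terms of $r$.

Our proofs use several known ideas. Hitting long paths with random vertices is due to Ullman and Yannakakis [24]. The derandomization is a standard combination of pairwise independence and expander walks [1,10]. Solving a system through nested one-variable fixed points is Bekić's principle [3], and monotone upper bounds are used in planning by [20]. Our hard instance is a stack of FFT graphs [22], and cutting a computation into intervals is a standard technique [14,19]. The new difficulty in the lower bound is that a planner may neglect any set of trajectories of small probability.

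## 3. Short-sighted SSPs with checkpoints

**Definition 1** *(Table).* A table consists of a set $K$ of nongoal states, called checkpoints, and a function $U:K\to\Gamma$. We set $U=0$ on $\mathsf G$. For a state $s$, we write $K_s=\mathsf G\cup(K\setminus\{s\})$.

We will compute values from a table in two different ways, so we first isolate what is required of both. Consider a trajectory $x_0=s,x_1,\dots$ with costs $C_0,C_1,\dots$, and let $\tau$ be its first time in $K_s$. For $i<\tau$, let $\chi_i=1$ if, by time $i$, the trajectory has visited at least $t$ distinct states since its last visit to $s$. Otherwise let $\chi_i=0$.

**Definition 2** *(Local evaluator).* A local evaluator of depth $t$ assigns a number $L_U(s)\in\Gamma$ to each table and nongoal state $s$, with three properties.

- **(L1)** For fixed $K$, $L_U(s)$ is nondecreasing in $U$.
- **(L2)** There is a strategy from $s$ that executes at least one action and stops with probability one. Its expected cost plus terminal charge is at most $L_U(s)$. The terminal charge is $U(x)$ if it stops at $x\in K_s$, and $D$ otherwise. It executes *quit* only if $L_U(s)=D$.
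- **(L3)** For every policy $\pi$ that is closed and proper from $s$,

$$L_U(s)\le \mathbb E^\pi\Big[\sum_{i<\tau}(C_i+\eta+D\chi_i)+U(x_\tau)\Big].\tag{1}$$

The first evaluator solves a short-sighted SSP with a pessimistic boundary.

**Definition 3** *(Pessimistic short-sighted SSP).* Let $X=\{x\notin K_s:\delta(s,x)<t\}$. Put $u=U$ on $K_s$, and $u=D$ on the other states at distance $t$ from $s$. On $X$, let $u$ be the greatest $\Gamma$-valued solution of

$$u(x)=\Big\lceil\min_a\sum_{x'}P(x'|x,a)\big[C(x,a,x')+u(x')\big]\Big\rceil_\Gamma .\tag{2}$$

Define $L_U(s)=u(s)$.

The right side of (2) is monotone, and it is at most $D$ because of *quit*. Hence the greatest solution exists, and iterating (2) from $D$ finds it within $|X||\Gamma|+1$ sweeps.

**Lemma 1.** *Definition 3 gives a local evaluator of depth $t$.*

**Proof.** Property (L1) follows from the monotonicity of the iteration.

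For (L2), act greedily with respect to $u$. After the first action, stop on leaving $X$ or on reaching a state with $u=D$. By (2), the cost paid plus the current value of $u$ is a nonnegative supermartingale. This bounds the expected cost plus terminal charge by $u(s)$. Since costs are at least 1, the strategy stops with probability one. The action *quit* is greedy only where $u=D$, so it can only be the first action.

For (L3), equation (2) gives $u(x)\le\eta+\sum_{x'}P(x'|x,\pi(x))[C(x,\pi(x),x')+u(x')]$ at the states of $X$ that $\pi$ reaches. Apply this repeatedly up to the first time $\tau'\le\tau$ outside $X$. If $\tau'<\tau$, the terminal value is $D$ and $\delta(s,x_{\tau'})=t$. In that case $\chi_{\tau'}=1$, so (1) includes this charge. All remaining terms of (1) are nonnegative. □

We call a table *self-consistent* if $U(x)=L_U(x)$ for all $x\in K$. The next theorem shows that any such table is safe, and that a sparse one is nearly optimal.

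**Theorem 2.** *Fix a local evaluator of depth $t$ and a nongoal state $s$.*

*(a) Let $U$ be self-consistent. Run the strategies of (L2) in succession, starting at $s$ and beginning each one where the previous one stopped. This reaches a goal with expected cost at most $L_U(s)$. In particular, $V^*(s)\le L_U(s)$.*

*(b) Let $\pi$ be closed and proper from $s$, with $V^\pi(s)\le D$. Let $K$ be random, and suppose that $\Pr[K\cap Z=\emptyset]\le\eta$ for every set $Z$ of $t$ nongoal states reachable from $s$ under $\pi$. If $U$ is a self-consistent table on $K$, then*

$$\mathbb E_K[L_U(s)]\le V^\pi(s)+\epsilon/|\mathsf S_0|.$$

**Proof.** Extend $L_U$ by 0 on $\mathsf G$.

(a) The terminal charge at any state $x$ is at least $L_U(x)$. By induction on $j$, the expected cost of the first $j$ strategies, plus $L_U$ at the state reached, is at most $L_U(s)$. Each strategy costs at least 1, so a goal is reached with probability one, and the bound follows.

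(b) Follow $\pi$ from $s$ until it reaches a goal, at time $N$. Cut the trajectory into segments, where a segment that starts at $x$ ends on its first arrival in $K_x$. Apply (1) to the segments one after another, using self-consistency at their endpoints. After $j$ segments the remainder is at most $D\Pr[N>j]$, which tends to zero. Hence

$$L_U(s)\le V^\pi(s)+\eta\,\mathbb E[N]+D\,\mathbb E\Big[\sum_{i<N}\chi_i\Big],$$

where each $\chi_i$ refers to the segment containing time $i$.

Let $Z_i$ be the set of the $t$ most recently visited distinct states at time $i$, whenever that many have been visited. It depends on the trajectory but not on $K$. If $\chi_i=1$, then all of $Z_i$ was visited within the current segment, after the last visit to its starting state. Thus $Z_i\cap K=\emptyset$, an event of probability at most $\eta$ for each trajectory.

Averaging over $K$ bounds the excess over $V^\pi(s)$ by $\eta(1+D)\mathbb E[N]$. Since $\mathbb E[N]\le V^\pi(s)\le D$, this is at most $2\eta D^2\le\epsilon/|\mathsf S_0|$. □

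## 4. Checkpointed short-sighted planner

Algorithm 1 tries each checkpoint set in a family $\mathcal K$, reusing the same memory. By Theorem 2(a), a poor set can only overestimate $V^*$. The planner can therefore keep the best set without knowing an optimal policy.

```
1  FIT-TABLE(K)
2      U(x) ← D for all x ∈ K
3      repeat
4          for x ∈ K do U(x) ← L_U(x)
5      until no entry has changed
6      return U

7  CHECKPOINT-SSIPP(SSP, depth t, family 𝒦)
8      K* ← a set K ∈ 𝒦 that minimizes Σ_{s ∈ S₀} L_U(s), where U = FIT-TABLE(K)
9      U ← FIT-TABLE(K*)
10     s ← the start state
11     while s ∉ G do
12         execute the strategy (L2) from s; s ← the state where it stops
```
**Algorithm 1:** Checkpoint-SSiPP. Any local evaluator of depth $t$ can be used as $L$.

By (L1) and induction, no update in line 4 increases an entry. Hence FIT-TABLE returns a self-consistent table within $|K||\Gamma|+1$ sweeps.

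It remains to find a small family whose sets need not be written down.

**Lemma 3.** *For $64\le t\le n$, there is a family of $\mathrm{poly}(n,2^\Lambda)$ lists, each containing $O(nΛ/t)$ integers, such that every set of $t$ states is disjoint from at most an $\eta$ fraction of the lists. Each list is specified by a seed of $O(\log n+\Lambda)$ bits. Any entry can be computed from the seed in time $\mathrm{poly}(n,\Lambda)$ with $O(\log n+\Lambda)$ bits.*

**Proof.** See Appendix A. □

**Theorem 4.** *For $64\le t\le n$, Checkpoint-SSiPP with the evaluator of Definition 3 solves $\mathbb S$ deterministically in time $\mathrm{poly}(n,b,w,D/\epsilon)$, using*

$$O\big(n\Lambda^2/t+\beta_t(w+\Lambda)\big)\text{ bits.}$$

**Proof.** Let $\mathcal K$ consist of the sets of nongoal states in the lists of Lemma 3. Apply Theorem 2(b) to an optimal policy and sum over $\mathsf S_0$. The average over $\mathcal K$ of $\sum_{s\in\mathsf S_0}(L_U(s)-V^*(s))$ is at most $\epsilon$, so the same bound holds for the set chosen in line 8. Every term is nonnegative by Theorem 2(a), so each is at most $\epsilon$. Theorem 2(a) also gives the guarantee on acting.

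The table holds $2\Lambda$ bits per list position and no state names. To look up a state, we regenerate the list and use the first position where that state occurs. One evaluation stores at most $\beta_t$ states with their distances and values. All arithmetic is exact on $O(w+\Lambda)$ bits. The numbers of seeds, sweeps and operations per evaluation are polynomial in $n$, $b$, $w$ and $2^\Lambda$. □

Suppose that $\mathsf S_0=\mathsf S\setminus\mathsf G$ and $D>\max_sV^*(s)+\epsilon$. Then $L_U<D$ everywhere, and by (L2) the planner never quits. In this case it also solves the SSP without the *quit* action.

**Corollary 5.** *Let $\mathsf S_0=\{s_0\}$, let $b$ and $w$ be polylogarithmic in $n$, and let $D/\epsilon\le2^{(\log n)^{0.4}}$. Then $\mathbb S$ can be solved in polynomial time with $o(n)$ bits. If $D/\epsilon$ is polylogarithmic, $O(n(\log\log n)^3/\log n)$ bits suffice.*

**Proof.** We may assume $b\ge2$. Take $t=\lfloor\log n/(2\log b)\rfloor$, so that $\beta_t\le2b^t\le2\sqrt n$. The table has $O(n\Lambda^2\log\log n/\log n)$ bits. In the two cases, $\Lambda$ is $O((\log n)^{0.4})$ and $O(\log\log n)$, respectively. □

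### 4.1. Evaluating without storing the short-sighted SSP

The term $\beta_t$ can be exponential in $t$. We remove it with a depth-first evaluator that keeps one path without repeated states, and one tentative value for each state on that path.

In Algorithm 2, $\rho$ is a partial function from states to $\Gamma$ that is zero on $\mathsf G$. We write $\rho[x\mapsto y]$ for its extension with value $y$ at $x$.

```
1  EVAL(state x, partial function ρ, depth d)
2      if ρ is defined at x then return ρ(x)
3      if d = 0 then return D
4      return the largest y ∈ Γ with y ≤ F(y), where
           F(y) = ⌈ min_a Σ_x' P(x'|x,a) [ C(x,a,x') + EVAL(x', ρ[x ↦ y], d−1) ] ⌉_Γ
```
**Algorithm 2:** The depth-first evaluator. It defines $L_U(s)=\mathrm{Eval}(s,U|_{K_s},t)$.

A nested recursion of this kind might be expected to amplify rounding errors at each level. The next lemma shows that they amount to only $\eta$ per action, as in (1).

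**Lemma 6.** *Algorithm 2 gives a local evaluator of depth $t$. The number $y$ in line 4 satisfies $F(y)=y$. It can be found by bisection with at most $2\Lambda$ evaluations of $F$, or by iterating $y\leftarrow F(y)$ from $D$. The strategy of (L2) stores at most $t$ states and values, in addition to its calls to Eval.*

**Proof.** See Appendix A. □

**Theorem 7.** *For $64\le t\le n$, Checkpoint-SSiPP with Algorithm 2 solves $\mathbb S$ deterministically with*

$$O\big(n\Lambda^2/t+t(w+\Lambda)\big)\text{ bits, in time }\ \mathrm{poly}(n,b,w,D/\epsilon)\cdot(2b\Lambda)^t .$$

**Proof.** Correctness and the size of the table are as in Theorem 4. With bisection, each call makes at most $2b\Lambda$ recursive calls, and the recursion has depth $t$. A frame holds a state, a bisection interval, a position in the list of outcomes, a partial sum and a running minimum. These take $O(w+\Lambda)$ bits. The function $\rho$ is read from the table and the frames, so it is never copied. □

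**Corollary 8.** *Let $b$ and $D/\epsilon$ be polynomial in $n$, and let $w=O(\log n)$. For $1\le f\le\sqrt{n/\log^3n}$, the SSP can be solved from all states with $O(n/f)$ bits in time $2^{O(f\log^3n)}$.*

**Proof.** Here $\Lambda=O(\log n)$. Take $t=\lceil f\log^2n\rceil$ in Theorem 7. □

In particular, any fixed polylogarithmic saving over one bit per state is available in quasi-polynomial time.

### 4.2. Dependence on the relevant states only

Theorem 2(b) involves only the states that the comparison policy can reach. If we spend more time on choosing the checkpoints, the memory depends on that number alone.

**Theorem 9.** *Let $\mathsf S_0=\{s_0\}$. Given $r\ge 1$, Checkpoint-SSiPP can be run with $O(\sqrt{r\Lambda}\,(w+\Lambda))$ bits so that its expected cost from $s_0$ is at most $V^\pi(s_0)+\epsilon$ for every policy $\pi$ that is closed and proper from $s_0$ and reaches at most $r$ nongoal states.*

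**Proof.** Fix such a policy. We may assume $V^\pi(s_0)\le D$, since $L_U\le D$. For any $t\ge1$, draw $k=\lceil r\Lambda/t\rceil$ checkpoints independently and uniformly from the nongoal states that $\pi$ reaches. A set of $t$ of these states is missed with probability at most $e^{-tk/r}\le\eta$. By Theorem 2(b), some $K$ with $|K|\le k$ gives $L_U(s_0)\le V^\pi(s_0)+\epsilon$.

Let $\mathcal K$ consist of all sets of at most $k$ nongoal states, enumerated one at a time, and use Algorithm 2. The memory is $O((k+t)(w+\Lambda))$ bits. Take $t=\lceil\sqrt{r\Lambda}\rceil$. □

The planner thus matches the best closed policy of size $r$ in roughly the square root of the memory needed to list that policy. For a factored SSP, this is $\sqrt r$ times a polynomial in the length of its description and $\log(D/\epsilon)$.

## 5. Lower bounds

In this section, $\mathsf S_0=\{s_0\}$.

### 5.1. The size of the table

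A *depth-$t$ planner* first computes a bit string from the whole SSP, with unlimited resources. It then chooses actions, possibly at random, using that string, its history, and the depth-$t$ short-sighted SSPs of the states that it has visited. Checkpoint-SSiPP is such a planner, and its string consists of the table and the seed.

**Theorem 10.** *For every $t\ge1$ and every power of two $k$, there is a family of SSPs with $n=2k(t+2)$ states and $b=3$ with the following property. Any depth-$t$ planner whose expected cost is at most $V^*(s_0)+1$ on every member needs strings of at least $0.18k$ bits.*

**Proof.** From $s_0$, fair coin flips lead down a binary tree to one of $k$ leaves. Each leaf has two actions, which enter two separate corridors of $t+1$ states. A bit $\xi_j$ determines which corridor of leaf $j$ has a final action of cost 5. All other actions except *quit* cost 1, and $D=\log_2k+t+10$.

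Every run costs at least $V^*(s_0)$. A run that quits or enters the wrong corridor costs at least 4 more. Up to and including its visit to a leaf, the planner sees nothing that depends on $\xi$, apart from its string $\sigma$.

Let $\xi$ be uniform. The planner's behavior on the way to leaf $j$ gives a guess of $\xi_j$ from $\sigma$, with an arbitrary guess if it quits. The error probabilities $p_j$ have average at most $1/4$. Let $\mathsf h$ be the binary entropy. Independence of the bits, Fano's inequality and concavity give

$$|\sigma|\ge I(\xi;\sigma)\ge\sum_jI(\xi_j;\sigma)\ge\sum_j\big(1-\mathsf h(p_j)\big)\ge k\big(1-\mathsf h(1/4)\big)>0.18k.\quad\square$$

### 5.2. Time against memory

We next ask whether the exponential time and the square-root limit of Theorem 7 can be avoided by a better ordering of Bellman backups.

**Definition 4** *(Backup schedule).* A schedule is a sequence of backups numbered $1,\dots,T$, together with memory sets $\mathrm{Mem}(0)=\emptyset$ and $\mathrm{Mem}(e)\subseteq\mathrm{Mem}(e-1)\cup\{e\}$. Backup $e$ takes place at a nongoal state. For each outcome $x'$, it reads 0 if $x'$ is a goal. Otherwise it reads either a default value or the number produced by a backup at $x'$ that belongs to $\mathrm{Mem}(e-1)$. It then evaluates the Bellman expression on the numbers read.

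- In an *upper* schedule, the default is $D$, and the backup produces any number between its result and $D$.
- In a *lower* schedule, the default is 0, and the backup produces any number between 0 and its result.

The schedule *uses $M$ values* if $|\mathrm{Mem}(e)|\le M$ for all $e$. It *succeeds* if its last backup is at $s_0$ and produces a number within $\epsilon$ of $V^*(s_0)$.

A schedule may be tailored to the SSP, and the cost of finding it is not counted. Our planner fits this model even when the SSP has loops.

**Proposition 11.** *For every $t\ge1$, every SSP has a successful upper schedule that uses $\lceil n\Lambda/t\rceil+t(b+1)$ values and $n^22^{O(t(\Lambda+\log b))}$ backups.*

**Proof.** Take $K$ from the proof of Theorem 9, with $r=n$ and $\pi$ optimal. Run FIT-TABLE and then evaluate $L_U(s_0)$. Implement line 4 of Algorithm 2 by iteration from $D$, which takes at most $|\Gamma|$ evaluations of $F$ per call. Each evaluation is a backup, rounded up, that reads only goal values, defaults and results of earlier backups. Each of the $t$ frames holds its current $y$ and at most $b$ successor values. □

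For polylogarithmic $b$ and polynomial $D/\epsilon$, this gives $2^{\tilde O(n/M)}$ backups with $M$ values, for every $M$ between $\tilde O(\sqrt n)$ and $n$. The next theorem matches both the exponent and the threshold.

**Theorem 12.** *Let $\epsilon=1$, let $h,\ell\ge1$ be integers, and put $W=2^\ell$. There is an acyclic SSP with $(h\ell+1)W+1$ states, $b=3$ and $D=h\ell+17$ on which every successful upper schedule using $M$ values satisfies the following.*

*(a) $M>\min\{h/2,\,W/4\}$.*

*(b) If $W\ge384\,\ell(\ell+1)M$, the schedule has at least $4^h$ backups.*

*Consequently, in the worst case over SSPs with at most $n$ states, upper schedules need $\Omega(\sqrt{n/\log n})$ values. With $M$ values they need at least $2^{\lfloor cn/(M\log^3n)\rfloor}$ backups, for an absolute constant $c>0$.*

**Proof.** The nongoal states are the pairs $(i,x)$ with $0\le i\le h\ell$ and $x\in\{0,1\}^\ell$. We call $i$ the layer, and $s_0$ is in layer 0. Besides *quit*, each state has one action, of cost 1. For $i<h\ell$, it moves to layer $i+1$ and replaces bit $i\bmod\ell$ of $x$ by a fair coin flip. From layer $h\ell$ it moves to the goal. Thus $V^*(i,x)=h\ell+1-i$.

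Let $X_0,X_1,\dots$ be the random trajectory from $s_0$ under this action. We use two facts.

- **(F1)** Suppose an event determined by $X_0,\dots,X_i$ puts probability at most $\mu$ on each state of layer $i$. Then it puts at most $\mu$ on each state of every later layer, because the transitions between layers are doubly stochastic.
- **(F2)** Given $X_0,\dots,X_i$, the state $X_{i'}$ is uniform on its layer whenever $i'\ge i+\ell$.

*Tracing the computation.* Define a random walk $e_0>e_1>\cdots$ on the backups. Put $e_0=T$, and let $e_{i+1}$ be the backup whose number $e_i$ read for the outcome $X_{i+1}$. The walk *fails* and ends if $e_i$ read the default. Otherwise it ends in layer $h\ell$. Let $e^*$ be its last backup.

Suppose backup $e$, at state $x$, produces $u$, and the walk started at $e$ avoids failure with probability $p$. We claim that $D-u\le p\,(D-V^*(x))$. This is clear in the last layer. In an earlier layer, induction gives

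$$D-u\le\max\{0,\ p\,(D-V^*(x)+1)-1\}\le p\,(D-V^*(x)).$$

Since $D-V^*(s_0)=16$ and the schedule succeeds, the walk fails with probability at most $1/16$.

Whenever the walk passes from a time greater than $e$ to a time at most $e$, it lands in $\mathrm{Mem}(e)$. We use this repeatedly. For $0\le j<h$, let *block $j$* consist of layers $j\ell+1,\dots,(j+1)\ell$.

*Part (a).* Fix $j$ and condition on the walk up to $e_{j\ell}$. Let $e<e_{j\ell}$ be the last time at which $\mathrm{Mem}(e)$ contains no backup from block $j$. To reach a time at most $e$, the walk must visit one of at most $M$ backups in $\mathrm{Mem}(e)$, at a state beyond block $j$. By (F2), this has probability at most $M/W$.

So, with probability at least $15/16-M/W$, we have $e<e^*<e_{j\ell}$, and then $\mathrm{Mem}(e^*)$ contains a backup from block $j$. Summing over the disjoint blocks gives $M\ge h(15/16-M/W)$. If $M\le W/4$, this implies $M>h/2$.

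*Part (b).* Put $z=32\ell M$ and $m_j=\frac43\,4^{-j}$. We will discard some walks, using rules that depend only on their past. A walk is *active* while it has neither failed nor been discarded. For $j=1,\dots,h$, we construct a partition of $\{1,\dots,T\}$ into intervals, called *$j$-tiles*, with this invariant:

> For each $j$-tile $I$, the walks that are active at step $j\ell$ and have $e_{j\ell}\in I$ have total probability in $[m_j,3m_j]$. They put probability at most $m_j/z$ on each state.

For $j=1$ a single tile works. Its probability is at least $15/16$, and each state has probability at most $1/W\le m_1/z$.

The invariant has a useful consequence. A walk leaves $I$ only through one of the at most $M$ backups stored just before $I$ begins. By (F1), the walks counted in $I$ that *ever* leave $I$ have probability at most $Mm_j/z\le m_j/4$. Here, as in the definition of $e^*$, we follow a walk to its end even if it is later discarded. Therefore

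$$\Pr[e^*\in I]\ge\tfrac34m_j.\tag{3}$$

To pass from $j$ to $j+1$, follow the active walks through block $j$. Discard a walk as soon as one of its steps jumps over an entire $j$-tile, and let $g_j$ be the probability discarded in this way. Every other step stays in its tile or moves to the preceding tile.

The active walks that end the block in a tile $I$ therefore began it in one of $\ell+1$ tiles. By (F2), they put probability at most

$$3(\ell+1)m_j/W\le m_{j+1}/z$$

on each state. Call $I$ *thin* if their total probability is less than $m_{j+1}$, and in that case discard them all.

Cut every other tile into intervals with probabilities in $[m_{j+1},3m_{j+1}]$. Cutting greedily and adding the remainder to the last piece does this, since no single backup has probability above $m_{j+1}$. Merge the thin tiles, which are now empty of active walks, into neighboring pieces. This restores the invariant, provided that some active walk remains.

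It remains to bound the discarded probability. Let $\lambda_j(I)$ be the number of backups from block $j$ that are in $\mathrm{Mem}(e)$ for every $e\in I$. Consider a walk discarded for jumping over $I$ from the tile just after $I$. It lands on one of these backups, and it began the block in one of the $\ell$ tiles after $I$. By (F1) and (3),

$$g_j\le\sum_I\frac{\ell m_j}{z}\lambda_j(I)\le\frac{4\ell}{3z}\sum_I\Pr[e^*\in I]\,\lambda_j(I).$$

If $e^*\in I$, every backup counted by $\lambda_j(I)$ is in $\mathrm{Mem}(e^*)$. Different values of $j$ count backups from different blocks. Summing over all the stages constructed so far gives

$$\sum_jg_j\le\frac{4\ell}{3z}\,\mathbb E\,|\mathrm{Mem}(e^*)|\le\frac1{24}.$$

Now consider a thin tile. Walks of probability at least $m_j$ began the block in it. Of this probability, at most $m_j/4$ left the tile, and less than $m_j/4$ remained active in it. So more than $m_j/2$ failed or was discarded for a jump during this block. The probability discarded because of thin tiles is thus at most half of the probability lost for these two reasons.

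The total loss is at most $\frac32(\frac1{16}+\frac1{24})<\frac14$, so the construction continues to $j=h$. At that point the active walks have probability at least $3/4$, and each backup carries at most $m_h/z$. Hence $T\ge 3z/(4m_h)\ge4^h$.

For the two consequences, first take $h=W$ in (a). Then take the least $\ell$ allowed in (b), for which the SSP has $O(hM\log^3(2M))$ states. □

### 5.3. Why the boundary is pessimistic

SSiPP, LRTDP and LAO\* maintain admissible values. A direct translation of a pebbling theorem shows that, with the zero heuristic, backups of admissible values cannot approach the memory of Proposition 11.

**Proposition 13.** *Let $\epsilon=1$. For infinitely many $n$, there is a deterministic acyclic SSP with $n+1$ states, $b\le3$ and $D=4n$ on which every successful lower schedule uses $\Omega(n/\log n)$ values.*

**Proof.** In the pebble game, a vertex may be pebbled when all its predecessors carry pebbles, and pebbles may be removed freely. Paul, Tarjan and Celoni [21] give acyclic graphs with $n$ vertices and in-degree at most 2 in which some vertex requires $\Omega(n/\log n)$ pebbles.

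Take that vertex as $s_0$. Give each vertex a unit-cost action to each of its predecessors, and give each source an action of cost $2n$ to the goal. Let $d(v)<n$ be the length of a longest path from a source to $v$, and call a number produced at $v$ *high* if it exceeds $d(v)$.

At a nonsource vertex, a backup can produce a high number only if it reads high numbers for all predecessors. The stored high numbers therefore describe a legal pebbling with at most $M+1$ pebbles. Since $V^*(s_0)\ge2n$, a successful schedule pebbles $s_0$. □

## 6. Conclusion

We have shown that the depth of a short-sighted SSP can be exchanged for memory on any transition graph. Up to logarithmic factors, depth $t$ reduces the table from $n$ entries to $n/t$, and no planner with the same view can do better. With depth-first evaluation, this gives a time–memory trade-off that extends down to square-root memory and is optimal among upper backup schedules.

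The results have limits. The solutions are approximate, and the table grows with $\log^2(D/\epsilon)$. Theorem 12 concerns backup schedules only, so it does not constrain planners that sample or manipulate the model algebraically. We have not evaluated the planner empirically.

Three questions seem worth pursuing: (i) whether polynomial time and $o(n)$ bits are possible for every polynomial $D/\epsilon$; (ii) whether a heuristic can find the small checkpoint sets of Theorem 9 without enumeration; and (iii) whether a method outside the backup model can solve SSPs in space $n^{1/2-c}$ for some $c>0$.

## Appendix A. Proof of Lemmas 3 and 6

**Proof of Lemma 3.** Choose a prime $p$ with $n\le p\le2n$, and put $k=\lceil64p/t\rceil\le p$. For $v=(\alpha,\gamma)\in\mathbb Z_p^2$, let $A_v$ be the list of the residues $\alpha+\gamma i$, for $0\le i<k$.

For uniform $v$, these entries are uniform and pairwise independent. Given a set $Z$ of $t$ states, the number of entries in $Z$ has mean $\mu\ge64$ and variance at most $\mu$. By Chebyshev's inequality, $A_v$ misses $Z$ for at most a $1/64$ fraction of the pairs $v$.

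We use two published facts. There is an explicit 8-regular graph on $\mathbb Z_p^2$, with neighbors given by affine maps, whose nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8$ ([9]; [15, Theorem 8.2]). In a regular graph with eigenvalue bound $\lambda$, a $j$-step random walk from a uniform vertex stays inside a set of density $\theta$ with probability at most $(\theta+\lambda)^j$ ([1]; [15, Theorem 3.6]).

For each walk of $7\Lambda$ steps in this graph, concatenate the lists $A_v$ of its vertices. The fraction of these lists that miss $Z$ is at most

$$\big(1/64+5\sqrt2/8\big)^{7\Lambda}\le0.9^{7\Lambda}\le2^{-\Lambda}.$$

There are $p^28^{7\Lambda}$ walks, and each list has $(7\Lambda+1)k=O(n\Lambda/t)$ entries. The seed consists of the starting vertex and the edge labels. An entry is computed by retracing the walk and doing arithmetic modulo $p$. □

**Proof of Lemma 6.** *Monotonicity and the search in line 4.* Let $\lambda\in\{0,\eta\}$, and let $\rho'$ and $\rho$ have the same domain, with $\rho'\le\rho+\lambda$. We prove by induction on $d$ that

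$$\mathrm{Eval}(x,\rho',d)\le\mathrm{Eval}(x,\rho,d)+\lambda.\tag{4}$$

This is immediate in lines 2 and 3. In line 4, let $F'$ and $F$ be the functions for $\rho'$ and $\rho$, and let $y'$ be the left side of (4). If $y'=0$, there is nothing to prove. Otherwise $\rho'[x\mapsto y']\le\rho[x\mapsto y'-\lambda]+\lambda$, and the induction hypothesis gives

$$y'\le F'(y')\le F(y'-\lambda)+\lambda.$$

So $y'-\lambda$ passes the test of line 4 for $\rho$, which proves (4).

The case $\lambda=0$ is (L1). Applying (4) to the recursive calls also gives $F(y)\le F(y+\eta)\le F(y)+\eta$. Hence $\{y:y\le F(y)\}$ is a nonempty initial segment of $\Gamma$, and bisection finds its maximum with at most $2\Lambda$ tests. Because of *quit*, $F$ maps $\Gamma$ to itself. By monotonicity, this maximum is the greatest fixed point of $F$, and iteration from $D$ decreases to it.

*Property (L2).* The strategy keeps a stack $(x_0,y_0),\dots,(x_j,y_j)$, where $x_0=s$, the current state is $x_j$, and $j<t$. Put $\rho_0=U|_{K_s}$ and $\rho_{i+1}=\rho_i[x_i\mapsto y_i]$. The invariant is $y_i=\mathrm{Eval}(x_i,\rho_i,t-i)$ for each $i\le j$.

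The strategy executes an action that attains the minimum in $F(y_j)$. On observing the outcome $x'$, it computes $y'=\mathrm{Eval}(x',\rho_{j+1},t-j-1)$ and applies the first rule that fits.

1. If $x'\in K_s$ or $y'=D$, stop. The terminal charge is $y'$.
2. If $x'=x_i$ for some $i\le j$, remove the entries above it. Here $y'=y_i$.
3. Otherwise push $(x',y')$. Since $y'<D$, line 3 of Algorithm 2 did not apply, so $j+1<t$.

These rules preserve the invariant. Since $F(y_j)=y_j$, the cost paid plus the current $y$ is a nonnegative supermartingale. As in Lemma 1, this gives the cost bound and termination. An action is chosen with $y_j=D$ only at the first step, so *quit* is executed only if $L_U(s)=D$.

*Property (L3).* The *loop erasure* of a trajectory is obtained by appending its states in order and, whenever the next state is already present, deleting everything after that occurrence instead. Follow $\pi$ from a state $x$ that it reaches from $s$. Let $\kappa_i$ be the number of states in the loop erasure at time $i$, and let $\sigma$ be the first time in the domain of $\rho$. Allowing $\rho$ to take any nonnegative real values, define

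$$J(x,\rho,d)=\mathbb E^\pi\Big[\sum_{i<\sigma}\big(C_i+\eta+D\,\mathbf 1[\kappa_i>d]\big)+\rho(x_\sigma)\Big].$$

This is finite because $\pi$ is proper. We prove by induction on $d$ that $\mathrm{Eval}(x,\rho,d)\le J(x,\rho,d)$. If $\rho$ is defined at $x$, the two sides are equal. If it is not and $d=0$, then $\kappa_0=1$ gives $J\ge D$.

In the remaining case, put

$$f(y)=\eta+\sum_{x'}P(x'|x,\pi(x))\big[C(x,\pi(x),x')+J(x',\rho[x\mapsto y],d-1)\big].$$

The function $f$ is affine. Its slope is the probability of returning to $x$ before entering the domain of $\rho$, which is less than 1 because $\pi$ is proper.

Until the trajectory returns to $x$, its loop erasure consists of $x$ followed by the loop erasure of the rest. On a return, the loop erasure is again just $x$, and the process starts afresh. Hence $J(x,\rho,d)$ is the fixed point of $f$. For $y=\mathrm{Eval}(x,\rho,d)$, the induction hypothesis and the rounding bound give $y=F(y)\le f(y)$. Since the slope of $f$ is less than 1, this implies $y\le J(x,\rho,d)$.

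Finally, take $x=s$, $\rho=U|_{K_s}$ and $d=t$, so that $\sigma=\tau$. If $\kappa_i>t$, the loop erasure contains $t$ distinct states besides $s$, all visited since the last visit to $s$. Thus $\mathbf 1[\kappa_i>t]\le\chi_i$, and (1) follows. □
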